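\documentclass[a4paper,11pt]{article}
\usepackage{latexsym,amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newenvironment{proof}{{\sc Proof. }}{\hfill$\Box$\vspace{0.1in}}
\newcommand{\mc}[1]{\mathcal{#1}}

\begin{document}

\title{Green bin packing without knowing the green threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In {\em green bin packing}, a bin of load $x$ consumes energy $\beta\max\{0,x-G\}$.
The known approximation schemes build their packing for one given threshold $G$.
We show that a single packing can serve all thresholds.
Given only the item sizes and a number $m$, and for any fixed $\epsilon>0$, we compute in polynomial time a packing into at most $(1+\frac1{2e}+\epsilon)m+O(1/\epsilon^2)$ identical bins that, for {\em every} $\beta$ and $G$, consumes no more energy than the best packing into $m$ bins for these parameters.
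The factor $1+\frac1{2e}<1.184$ cannot be replaced by anything below $\frac{16}{15}$, whatever the running time.
If the energy may exceed the optimum by a factor $\gamma\ge1$, then the fraction of extra bins needed is asymptotically $\Theta(1/\gamma)$.
Finally, suppose that there are $m_j$ bins of capacity $c_j$ for each type $j$, with green space proportional to capacity.
Then $2m_j+1$ bins of each type suffice to match the optimal energy for all thresholds at once, and $2m_j$ bins of a type can be necessary.
\end{abstract}

\section{Introduction}

The {\em bin packing} (BP) problem asks for a partition of items with sizes in $(0,1]$ into the fewest bins of capacity $1$.
In {\em green bin packing} (GBP), introduced by Bibbens et al.~\cite{BSS25}, the first $G$ units of each bin are its {\em green space}, and each further unit of load consumes energy $\beta$.
The objective is the number of bins plus the total energy.
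Gong and Mumey~\cite{GM26} added the {\em constrained} variant (CGBP), which minimizes the number of bins under an energy budget $U$.

The threshold $G$ models the supply of carbon-free power to a server.
This supply changes with the weather and the hour, while a placement of jobs may have to stay fixed.
We therefore ask how many extra bins make up for not knowing $G$.

\subsection{Offline GBP and CGBP with a known threshold}

BP has an asymptotic polynomial time approximation scheme (APTAS)~\cite{FL81}, and even algorithms with polylogarithmic additive error~\cite{KK82,HR17}.
Bibbens et al.~\cite{BSS25} gave an APTAS for GBP with constant $\beta$ and $G$.
Gong and Mumey~\cite{GM26} allowed these parameters to be part of the input.
If an optimal packing has $m$ bins, they match its energy with $(1+\epsilon)m+1$ bins, and also with $\frac32m$ bins.
This gives an APTAS and a $\frac32$-approximation for both problems.
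Their algorithms classify and place the items according to $G$, and the guarantee concerns this one value.
They also proposed extending the model to non-uniform capacities.

\subsection{One solution for many objectives}

Solutions that are good for many objectives at once have been studied through approximate majorization~\cite{GM06}, universal sequencing~\cite{ELM12} and portfolios~\cite{GMS23}.
On $m$ identical machines, the rule {\em Longest Processing Time} (LPT) takes the items in non-increasing order of size and puts each on a least loaded machine~\cite{Gra69}.
It is within a factor $\frac32$ of the optimum for all $L_p$ norms of the loads~\cite{CW75}, and Azar and Taub~\cite{AT04} gave an algorithm with factor $1.388$.
The factor $1$ is impossible for $m\ge3$~\cite{AAW98,Wan13}.
A multiplicative error in the loads gives no multiplicative bound on the energy, since the optimal energy may be zero.
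Extra machines have been studied for the makespan~\cite{AES00,BTU00}, which corresponds to the single threshold at which the optimal energy vanishes.
We know of no earlier bound on the number of extra bins needed to match the optimum at all thresholds.

\subsection{Our contributions}

Fix the items and a number $m$.
We call a packing {\em $\gamma$-universal} if, for all $\beta$ and $G$, its energy is at most $\gamma$ times the least energy of a packing into $m$ bins.
For $\gamma=1$ we call it {\em universal}.
For $\gamma\ge1$, let
\[
\alpha(\gamma)=1+\frac{1-\gamma(1-e^{-1/\gamma})}2 .
\]
This function is decreasing, $\alpha(1)=1+\frac1{2e}$, and $\alpha(\gamma)\le1+\frac1{4\gamma}$.
The first three results below concern identical bins.

\begin{itemize}
\item[1.] For fixed $\epsilon>0$, a $\gamma$-universal packing with at most $(\alpha(\gamma)+\epsilon)m+O(1/\epsilon^2)$ bins can be computed in polynomial time (Theorem~\ref{thm:alg}).
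The energy guarantee extends to every non-decreasing convex energy function that vanishes at $0$.

\item[2.] For infinitely many $m$, a universal packing may need $\frac{16}{15}m$ bins, and a $\gamma$-universal packing may need $(1+\frac1{12\gamma+10})m$ bins (Theorem~\ref{thm:lb}).
So the asymptotic overhead is $\Theta(1/\gamma)$.
In particular, the APTAS of~\cite{GM26} has no analogue for unknown $G$, even if a constant factor in energy is given up.

\item[3.] A universal packing with $\lfloor\frac{5m+1}4\rfloor$ bins always exists (Theorem~\ref{thm:exist}), and the best absolute factor is exactly $\frac43$.
Our algorithm attains this number of bins for $m\ne2$.
For $m=2$ it uses three bins, which is unavoidable in polynomial time unless P${}={}$NP.

\item[4.] Suppose that there are $m_j$ bins of capacity $c_j$ and green space $Gc_j$ for each type $j$, all with the same rate $\beta$.
A greedy algorithm finds a universal packing with $2m_j+1$ bins of each type, and $2m_j$ bins of a type can be necessary (Theorems~\ref{thm:nonuni} and~\ref{thm:nonunilb}).
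\end{itemize}

Running the algorithm for $m=1,\ldots,n$ and $\gamma=1$, where $n$ is the number of items, gives a list of packings that depends only on the item sizes.
For every $\beta$, $G$ and feasible $U$, the list contains a $\frac32$-approximation for GBP and for CGBP.
Thus the absolute guarantee of~\cite{GM26} can be prepared before any parameter is known.

Section~2 defines the problem.
Section~3 proves the existence results, and Section~4 makes them algorithmic.
Section~5 gives the lower bounds, and Section~6 treats non-uniform capacities.
Section~7 lists the gaps that remain.

\section{Preliminaries}

Let $\mc I$ be a set of $n$ items with rational sizes $s_1\ge\cdots\ge s_n>0$, and let $S(C)$ be the total size of a set $C$.
We often identify an item with its size, and we relabel items of equal size when convenient.
A {\em packing} is a partition of $\mc I$ into possibly empty bins, and an {\em $m$-packing} has $m$ bins.
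The {\em load} of a bin $C$ is $S(C)$.
We write $x^+=\max\{0,x\}$.

\begin{definition}
The {\em excess} of a family $\sigma$ of bins at a threshold $t\ge0$ is $E_t(\sigma)=\sum_{C\in\sigma}(S(C)-t)^+$.
Its energy is thus $\beta E_G(\sigma)$.
We let $E^*_t$ be the least excess at $t$ of an $m$-packing.
\end{definition}

\begin{problem}
{\em (Universal Green Bin Packing)}
Given $\mc I$, an integer $m\ge1$ and a rational $\gamma\ge1$, find a packing $\sigma$ with few bins that is {\em $\gamma$-universal}, that is, $E_t(\sigma)\le\gamma E^*_t$ for all $t\ge0$.
\end{problem}

These definitions ignore the capacity, which only strengthens the benchmark.
If $\mc I$ fits into $m$ unit bins, then $E^*_1=0$, so every $\gamma$-universal packing respects the capacity.

Let $f$ be non-decreasing and convex with $f(0)=0$.
On any finite set of loads, $f$ agrees with a non-negative combination of functions $(x-t)^+$.
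So the total $f$-cost of a $\gamma$-universal packing is at most $\gamma$ times that of every $m$-packing.
Also, the sum of the $k$ largest loads of $\sigma$ is $\min_{t\ge0}(kt+E_t(\sigma))$.
Hence the load vector of a universal packing is weakly majorized by that of every $m$-packing.

If $n\le m$, then packing each item alone is universal, so we assume $n>m$.
Let $\lambda>0$ be the {\em cover value}: the maximum, over all $m$-packings, of the smallest load.
A {\em balancing move} redistributes the items of two bins so that both new loads lie between the two old loads.
By convexity, it does not increase any $E_t$.

\begin{lemma}
\label{lem:low}
If $0<t_0\le\lambda$ and $E_t(\sigma)\le\gamma E^*_t$ for all $t\ge t_0$, then $\sigma$ is $\gamma$-universal.
\end{lemma}
\begin{proof}
We always have $E^*_t\ge S(\mc I)-mt$, with equality for $t\le\lambda$.
So $E_t(\sigma)-\gamma E^*_t$ is convex on $[0,t_0]$, and it is non-positive at both ends.
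\end{proof}

\section{Existence of universal packings}

We will measure the difficulty of a load level $\tau$ by the number of small items that must be left out to reach it.
This number bounds the optimal excess from below at all thresholds $t\ge\lambda$ (Lemma~\ref{lem:key}).
On the other hand, each omitted item costs only half of an extra bin, and it guarantees one more bin of load at most $\lambda$ (Lemma~\ref{lem:plan}).

In this section we scale the sizes so that $\lambda=1$.
A bin is {\em free} if its load is at most $1$.
By the definition of $\lambda$,
\begin{equation}
\label{eq:cover}
\mbox{among any $m$ disjoint sets of items, one has total size at most $1$.}
\end{equation}
Lemmas~\ref{lem:struct}--\ref{lem:plan} hold for every instance that satisfies~(\ref{eq:cover}).

\subsection{Forced bins and plans}

An item is {\em large} if its size exceeds $\frac12$, and {\em small} otherwise.
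The {\em large load} of a bin is the total size of its large items.
A {\em pair} is a bin that consists of two large items.
Let $a_1\le\cdots\le a_N$ be the large items, and let $d=N-m$.

\begin{definition}
The {\em forced bins} are the singletons $\{a_i\}$ with $a_i>1$ and, if $d>0$, the pairs $\{a_i,a_{2d+1-i}\}$ for $1\le i\le d$.
They form the family $\mc F$.
\end{definition}

If $h$ items exceed $1$, then~(\ref{eq:cover}) gives $h+\lfloor(N-h)/2\rfloor<m$, and so $2d<N-h$.
Hence the forced bins are well defined and disjoint.
Their loads exceed $1$, so there are fewer than $m$ of them.
If we delete a forced bin and decrease $m$ by one, then~(\ref{eq:cover}) still holds, and the forced bins of the new instance are exactly the remaining ones.

\begin{definition}
For $\tau\ge1$, a {\em $\tau$-plan} omits some small items and packs all other items into $m$ bins, each of which is forced or has load at most $\tau$.
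Let $\delta(\tau)$ be the least number of items omitted by a $\tau$-plan.
\end{definition}

A plan always exists: omit all small items, take the forced bins, and pack the other large items alone.
The function $\delta$ is non-increasing and eventually zero.

Let $\Psi$ denote the sum of the squares of the large loads of the bins.
The nesting in the next lemma is familiar from the analysis of LPT~\cite{Gra69,Wan13}.

\begin{lemma}
\label{lem:struct}
For each $t\ge1$, there is an $m$-packing $\sigma^*$ with $E_t(\sigma^*)=E^*_t$ such that
\begin{itemize}
\item[1.] removing any small item from its bin leaves a load of at most $1$;
\item[2.] each bin with large load above $1$ is a singleton, or a pair of items of size at most $1$;
\item[3.] the pairs can be listed as $\{u_i,v_i\}$, $1\le i\le p$, with $u_1\le\cdots\le u_p\le v_p\le\cdots\le v_1$;
\item[4.] if $Y$ is a set of small items from one bin with large load less than $v_i$, and $S(Y)<u_i$, then $v_i+S(Y)\le t$.
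\end{itemize}
\end{lemma}
\begin{proof}
Choose $\sigma^*$ to minimize $E_t$, then $\Psi$, and then the sum of the squared loads.
By~(\ref{eq:cover}), it has a free bin.

If a small item violates statement~1, then moving it to a free bin is a balancing move that keeps $\Psi$ and lowers the third quantity.
This proves statement~1.
In particular, a bin with large load above $1$ has no small item.
If removing one of its items leaves a load above $1$, then moving this item to a free bin is a balancing move that lowers $\Psi$.
This proves statement~2.
If two pairs $\{u,v\}$ and $\{u',v'\}$ have $u<u'$ and $v<v'$, then exchanging $v$ and $v'$ is a balancing move that lowers $\Psi$.
This proves statement~3.

Suppose that statement~4 fails for a bin with large load $z<v_i$, and exchange $u_i$ with $Y$.
The pair loses load $u_i-S(Y)$ and stays above $t$, while the other bin gains the same amount.
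So $E_t$ does not increase.
But $\Psi$ changes by $2u_i(z-v_i)<0$, a contradiction.
\end{proof}

\subsection{A lower bound on the optimal excess}

\begin{lemma}
\label{lem:key}
For every $t\ge1$, we have $E^*_t\ge E_t(\mc F)+\int_t^\infty\delta(\tau)\,d\tau$.
\end{lemma}
\begin{proof}
We use induction on $|\mc F|$.
Let $\sigma^*$ be given by Lemma~\ref{lem:struct}.

First suppose that a forced bin $F$ has load above $t$.
We claim that some $m$-packing with excess $E^*_t$ contains $F$.
If $F$ is a singleton, then $\sigma^*$ contains it.
Otherwise $F=\{a_i,a_{2d+1-i}\}$ with $i\le d$.
Since $N\le m+p$, we have $p\ge d$, and statement~3 gives $u_i\ge a_i$ and $v_i\ge a_{2p+1-i}\ge a_{2d+1-i}$.
So we can turn $\{u_i,v_i\}$ into $F$ by exchanging at most two of its items with no larger items of other bins.
This bin stays above $t$, so the exchanges do not increase $E_t$, which proves the claim.
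Now delete $F$ and apply induction with $m-1$ bins.
Adding $F$ to a plan for the smaller instance gives a plan for $\mc I$, so the inequality follows.

From now on, all forced bins have load at most $t$, and so $E_t(\mc F)=0$.
Fix $\tau\ge t$, and let $x(\tau)$ be the number of bins of $\sigma^*$ with load above $\tau$.
Since $E_t(\sigma^*)=\int_t^\infty x(\tau)\,d\tau$, it suffices to build a $\tau$-plan that omits at most $x(\tau)$ items.

\smallskip\noindent{\em Step 1: bins that are not pairs.}
Every item has size at most $t$.
So a bin above $\tau$ that is not a pair contains a small item.
We omit one such item, which makes the bin free by statement~1.
We may still omit one item for each pair above $\tau$.

\smallskip\noindent{\em Step 2: halves.}
We cut each bin into two {\em halves}.
A half is either one large item or a {\em bundle}, that is, a possibly empty set of small items.
In a bin with exactly one large item, the small items form one bundle.
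A bin with no large item is cut into two bundles whose sizes are as close as possible.
There are $N$ large items and $2m-N$ bundles.

Removing any one item from a bundle leaves size at most $\frac12$.
For a bundle next to a large item, this follows from statement~1.
Otherwise, let $H$ and $H'$ be the two bundles of the bin, and let $s\in H$.
Then $S(H)-s\le S(H')$, as otherwise moving $s$ would bring the sizes closer.
Also $S(H)-s+S(H')\le1$ by statement~1.
Hence $S(H)-s\le\frac12$.

\smallskip\noindent{\em Step 3: inserting the pairs.}
We maintain a perfect matching of the halves inserted so far, in which matched halves have total size at most $\tau$.
We start with the bins that are not pairs, and we insert $u_i$ and $v_i$ for $i=p,p-1,\ldots,1$.
If $u_i+v_i\le\tau$, we match them to each other.
Assume now that $u_i+v_i>\tau$, so that we may omit one item.
Every subset $Y$ of a bundle satisfies
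\begin{equation}
\label{eq:host}
S(Y)<u_i\quad\Longrightarrow\quad v_i+S(Y)\le\tau .
\end{equation}
Indeed, if the original bin of $Y$ has large load less than $v_i$, this follows from statement~4.
Otherwise it holds because that bin had load at most $\tau$ after Step~1.

Suppose that some bundle $H$ has $S(H)\ge u_i$.
We match $u_i$ to the current partner of $H$.
Then we omit one item of $H$, which leaves size at most $\frac12<u_i$, and we match the reduced bundle to $v_i$.
This is valid by~(\ref{eq:host}).

Otherwise all bundles are smaller than $u_i$, and we build a new matching without omitting anything.
An inserted large item of size greater than $v_i$ does not come from a pair.
We match it to the bundle from its original bin.
All remaining halves have size at most $v_i$.
By~(\ref{eq:host}), each remaining bundle can be matched to any of them.
Among the remaining halves, the number of large items minus the number of bundles is
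\[
N-2(i-1)-(2m-N)=2q,\qquad\mbox{where } q=d-i+1 .
\]
If $q\le0$, we match every large item to a bundle, and the other bundles among themselves.
If $q>0$, let $b_1\le\cdots\le b_{2q}$ be the smallest remaining large items.
We match $b_k$ to $b_{2q+1-k}$, and the other large items to the bundles.
Apart from $u_1,\ldots,u_{i-1}$, every large item outside the remaining halves has size at least $v_i$.
Therefore $b_k\le a_{k+i-1}$ for all $k$, and
\[
b_k+b_{2q+1-k}\le a_{k+i-1}+a_{2d+1-(k+i-1)}\le t,
\]
because the middle expression is the load of a forced pair.

After all insertions, the $m$ matched couples of halves form the required plan.
\end{proof}

\subsection{Turning plans into packings}

\begin{lemma}
\label{lem:plan}
Let $\tau\ge1$, and let $r$ be an integer with $\delta(\tau)\le r\le m-1$.
There is a packing with $m+\lceil r/2\rceil$ bins in which at most $m-1-r$ bins are neither free nor forced, and these bins have load at most $\tau$.
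\end{lemma}
\begin{proof}
Among the $\tau$-plans that omit at most $r$ items, choose one that minimizes $\Psi$, then the number of small items in non-free bins, and then the number of omitted items.
The omitted items fit into $\lceil r/2\rceil$ new free bins.
It remains to count the bins of the plan that are neither free nor forced.

Suppose that exactly $r$ items are omitted.
If at most $r$ bins were free, we could add a different omitted item to each of them.
By~(\ref{eq:cover}), one of these bins would stay free.
Putting back only this item would contradict the choice of the plan.
So at least $r+1$ bins are free, as required.

Now suppose that fewer than $r$ items are omitted.
We show that every non-free bin is forced.
No non-free bin contains a small item, since we could omit it.
Set aside the forced bins that occur in the plan.
The remaining instance satisfies~(\ref{eq:cover}), and its bins have load at most $\tau$, which balancing moves preserve.
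The balancing moves used for statements~2 and~3 of Lemma~\ref{lem:struct} lower $\Psi$.
Hence the remaining non-free bins are pairs $\{u_i,v_i\}$ with $u_1\le\cdots\le u_p\le v_p\le\cdots\le v_1$.
If $p=0$, we are done.

Otherwise, assume that a free bin has large load $z<v_1$.
If $z>0$, then $z$ is one item and the small items of the bin have total size below $\frac12$.
We exchange $z$ and $v_1$.
If $z=0$, we omit at most one item of the bin and split the rest into two sets of size at most $\frac12$, by filling the first set greedily and omitting the first item that does not fit.
We put one set with $u_1$ and the other with $v_1$.
In both cases the two new loads are at most $u_1+v_1\le\tau$ and $\Psi$ decreases, a contradiction.

So each free bin contains exactly one large item, of size at least $v_1$.
The remaining instance thus has $p$ more large items than bins, and its $p$ nested pairs consist of its $2p$ smallest large items.
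They are therefore its forced pairs.
\end{proof}

\subsection{Combining the packings}

Let $X_t(\sigma)=E_t(\sigma)-\sum_i(s_i-t)^+$ be the {\em avoidable excess} of a packing, and let $X^*_t$ be its minimum over all $m$-packings.

\begin{theorem}
\label{thm:exist}
For all $\mc I$ and $m<n$,
\begin{itemize}
\item[1.] there is a universal packing with $\lfloor\frac{5m+1}4\rfloor$ bins;
\item[2.] for every $\gamma\ge1$, there is a random packing $\sigma$, always with at least $m$ bins and in expectation with at most $\alpha(\gamma)m+\frac12$ bins, such that $\mathbb E[X_t(\sigma)]\le\gamma X^*_t$ for all $t\ge\lambda$.
\end{itemize}
\end{theorem}
\begin{proof}
Recall that $\lambda=1$.
For $0\le r\le m-1$, let $\tau_r$ be the least $\tau\ge1$ with $\delta(\tau)\le r$.
Then $\tau_0\ge\tau_1\ge\cdots$, and $\delta(\tau)>r$ for $1\le\tau<\tau_r$.
Let $\sigma_r$ be the packing of Lemma~\ref{lem:plan} for $\tau_r$ and $r$.
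For all $t\ge1$, Lemmas~\ref{lem:key} and~\ref{lem:plan} give
\begin{align}
E^*_t&\ge E_t(\mc F)+\sum_{r=0}^{m-1}(\tau_r-t)^+,\label{eq:lower}\\
E_t(\sigma_r)&\le E_t(\mc F)+(m-1-r)(\tau_r-t)^+.\label{eq:upper}
\end{align}
For $r=\lfloor\frac{m-1}2\rfloor$ we have $m-1-r\le r+1$, and the sum in~(\ref{eq:lower}) is at least $(r+1)(\tau_r-t)^+$.
So $\sigma_r$ is universal by Lemma~\ref{lem:low}.
It has $m+\lceil r/2\rceil=\lfloor\frac{5m+1}4\rfloor$ bins, which proves statement~1.

For statement~2, draw $y$ with density $\gamma/(1-y)$ on $[0,1-e^{-1/\gamma}]$, and let $\sigma=\sigma_{\lfloor my\rfloor}$.
Since $\mathbb E[1-y]=\gamma(1-e^{-1/\gamma})$, the expected number of bins is at most $m+\frac12(m\,\mathbb E[y]+1)=\alpha(\gamma)m+\frac12$.
The event $\lfloor my\rfloor=r$ is an interval of length at most $1/m$ on which $1-y>(m-1-r)/m$.
So its probability, multiplied by $m-1-r$, is at most $\gamma$.
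By~(\ref{eq:upper}),
\[
\mathbb E[X_t(\sigma)]\le\Big(E_t(\mc F)-\sum_i(s_i-t)^+\Big)+\gamma\sum_{r=0}^{m-1}(\tau_r-t)^+ .
\]
The term in parentheses is non-negative, since the items above $1$ are forced singletons.
By~(\ref{eq:lower}), the right-hand side is at most $\gamma X^*_t$.
\end{proof}

\section{A polynomial-time algorithm}

Theorem~\ref{thm:exist} refers to optimal plans, and its second statement holds only in expectation.
In this section we obtain a single packing in polynomial time.

\subsection{Handling the smallest items}

\begin{lemma}
\label{lem:tail}
Let $k\ge1$ and $M\ge(1+\frac1k)m$ be integers, and let $\mc I_0$ consist of the $n_0\ge kM$ largest items.
A $\gamma$-universal $M$-packing of $\mc I_0$ can be turned into a $\gamma$-universal $M$-packing of $\mc I$ in polynomial time.
\end{lemma}
\begin{proof}
Let $s$ be the smallest size in $\mc I_0$.
A bin of load less than $ks$ has fewer than $k$ items, so another bin has more than $k$ items.
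Moving an item from the latter to the former is a balancing move.
After at most $kM$ such moves, all loads are at least $ks$.
We then add the other items one by one, each to a least loaded bin, and obtain $\sigma$.

Fix $t$.
If no addition results in a load above $t$, then the additions do not change $E_t$.
We are then done, because the optimal excess of $\mc I_0$ is at most that of $\mc I$.
Otherwise, at some moment the least load $L\ge ks$ satisfied $L+s>t$.
So all loads in $\sigma$ exceed $\frac k{k+1}t$, and
\[
E_t(\sigma)=S(\mc I)-\sum_{C\in\sigma}\min\{S(C),t\}\le S(\mc I)-mt\le E^*_t .
\]
\end{proof}

\subsection{Handling the largest items}

We use linear grouping~\cite{FL81} and basic solutions of a configuration LP~\cite{KK82}.
They lose no energy when applied to the avoidable excess.
The reason is that a bin $C$ contributes
\[
X_t(C)=(S(C)-t)^+-\sum_{i\in C}(s_i-t)^+=\Big(\sum_{i\in C}\min\{s_i,t\}-t\Big)^+ .
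\]
This quantity vanishes for singletons, and it does not increase when items shrink or are deleted.

\begin{lemma}
\label{lem:round}
Let $k\ge1$ be a fixed integer.
If $m<n\le2km$, then a $\gamma$-universal packing with at most $(\alpha(\gamma)+\frac2k)m+O(k^2)$ bins can be computed in polynomial time.
\end{lemma}
\begin{proof}
Let $g=\lceil m/k\rceil$.
Cut the sorted list of items into groups of $g$, the last possibly smaller, and round each size down to the smallest in its group.
The resulting instance $\mc I'$ has $D\le2k^2$ distinct sizes.
Write $\lambda'$ for its cover value and $X'_t$ for its optimal avoidable excess.
Then $0<\lambda'\le\lambda$ and $X'_t\le X^*_t$.
There are at most $(n+1)^D$ sub-multisets of $\mc I'$.
Dynamic programming over these and the number of bins computes $\lambda'$, and $X'_t$ for any given $t$, in polynomial time.

\smallskip\noindent{\em The linear program.}
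A {\em configuration} is a non-empty sub-multiset $C$ such that removing any one item leaves a load of at most $\lambda'$.
Let $T$ be the set of all loads of sub-multisets that are at least $\lambda'$; it contains $\lambda'$.
We minimize $\sum_Cx_C$ over $x\ge0$, subject to covering each size with exactly its multiplicity in $\mc I'$ and to
\begin{equation}
\label{eq:lp}
\sum_Cx_CX_t(C)\le\gamma X'_t\qquad\mbox{for all } t\in T .
\end{equation}
Between consecutive points of $T$, the left side is affine in $t$ and the right side is concave.
Beyond the last point, both vanish.
So~(\ref{eq:lp}) holds for all $t\ge\lambda'$.

The LP has value at most $\alpha(\gamma)m+\frac12\le2m$.
To see this, take the random packing of Theorem~\ref{thm:exist} for $\mc I'$.
While removing some item leaves a load above $\lambda'$, move this item to a bin of load at most $\lambda'$, which exists because there are at least $m$ bins.
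These are balancing moves that lower the sum of the squared loads.
When they stop, all non-empty bins are configurations, and their expected numbers form a feasible $x$.

\smallskip\noindent{\em Rounding.}
Let $x$ be optimal.
Define the {\em key} of a configuration as $0$ for a singleton and as its load otherwise.
A configuration with several items has no item above $\lambda'$.
Hence $X_t(C)=(\mathrm{key}(C)-t)^+$ for $t\ge\lambda'$.
Sort the configurations by non-increasing key, and cut the mass of $x$ into at most $2k$ consecutive classes of mass $g$, the last possibly smaller.
A configuration may be shared by several classes.

Consider the system with one non-negative variable for each class and each configuration occurring in it.
Its equations prescribe the mass of each class and the multiplicity of each size.
Compute a basic solution; it has at most $D+2k$ non-zero variables.
For each variable, open as many bins as its integer part, and one additional bin if it is fractional.
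Split every additional bin, and every bin of the first class, into a singleton and a bin of load at most $\lambda'$.
Finally delete the surplus items.
This packs $\mc I'$ into at most $\sum_Cx_C+g+2(D+2k)$ bins.

Let $t\ge\lambda'$.
The split bins have no avoidable excess.
Each later class has at most $g$ unsplit bins, and their keys are at most all keys in the preceding class, which has mass $g$.
So the avoidable excess of the packing is at most $\sum_Cx_CX_t(C)\le\gamma X^*_t$.

\smallskip\noindent{\em Restoring the sizes.}
Pack the first $g$ items of $\mc I$ alone, put item $i+g$ in the place of the rounded item $i$, and drop the unused places.
This adds at most $g$ bins and does not increase $X_t$.
The resulting packing $\sigma$ has $X_t(\sigma)\le\gamma X^*_t$, and hence $E_t(\sigma)\le\gamma E^*_t$, for all $t\ge\lambda'$.
It is $\gamma$-universal by Lemma~\ref{lem:low}.
\end{proof}

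\subsection{The complete algorithm}

\begin{theorem}
\label{thm:alg}
For each fixed $\epsilon\in(0,1]$, there is a deterministic polynomial-time algorithm that, given $\mc I$, $m$ and a rational $\gamma\ge1$, returns a $\gamma$-universal packing whose number of bins is
\begin{itemize}
\item[1.] at most $(\alpha(\gamma)+\epsilon)m+O(1/\epsilon^2)$, and
\item[2.] at most $\lfloor\frac{5m+1}4\rfloor$ if $m\ne2$, and at most $3$ if $m=2$.
\end{itemize}
\end{theorem}
\begin{proof}
The cases $m=1$ and $n\le m$ are trivial.
Let $k=\max\{40,\lceil2/\epsilon\rceil\}$.
Since $\alpha(\gamma)+\frac2k<1.24$, there is $m_0=O(k^2)$ such that the bound of Lemma~\ref{lem:round} is at most $\frac54m$ for all $m\ge m_0$.

If $m\ge m_0$, apply Lemma~\ref{lem:round} to the $\min\{n,2km\}$ largest items.
If necessary, add empty bins to reach $\lceil(1+\frac1k)m\rceil$ bins, which stays within both bounds.
Then insert any remaining items by Lemma~\ref{lem:tail}.

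If $2\le m<m_0$, let $M=\max\{m+1,\lfloor\frac{5m+1}4\rfloor\}\le2m$.
This number satisfies both bounds.
By Theorem~\ref{thm:exist}, the $\min\{n,2m^2\}$ largest items have a universal $M$-packing.
Their number is bounded by a constant, so we find one by enumeration.
As for~(\ref{eq:lp}), it suffices to test the thresholds that are loads of subsets.
Any remaining items are inserted by Lemma~\ref{lem:tail} with $m$ in place of $k$.
\end{proof}

For $m=2$, a universal packing with two bins minimizes the larger load, and so it solves {\sc Partition}.
The exception in statement~2 is therefore necessary unless P${}={}$NP.

\section{Lower bounds for identical bins}

The instances below extend the six-item example of Alon et al.~\cite{AAW98}, in which different norms have different optimal schedules; see also~\cite{Wan13}.

\begin{theorem}
\label{thm:lb}
For every $\gamma\ge1$ and infinitely many $m$, there is an instance that fits into $m$ unit bins and for which every $\gamma$-universal packing has at least $(1+\frac1{12\gamma+10})m$ bins.
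For $\gamma=1$ and every multiple $m$ of $3$, the same holds with $\lceil\frac{16}{15}m\rceil$ bins.
\end{theorem}
\begin{proof}
Let $k=\lceil2\gamma\rceil$, let $0<\eta<1$, and scale the capacity to $3k+1$.
A {\em block} consists of the items of the following $k+1$ bins, all of load at most $3k$:
\[
\{2k+\eta\},\qquad\{k,k,k\},\qquad\{k+i,\,2k-i\}\quad(1\le i\le k-1).
\]
The same items can also be packed into the $k+1$ bins
\[
\{2k+\eta,\,k\},\qquad\{k+i,\,2k-1-i\}\quad(0\le i\le k-1).
\]
Take $B$ blocks and $m=(k+1)B$.
Both packings respect the capacity.
They show that $E^*_{3k}=0$ and $E^*_{3k-1}\le(1+\eta)B$.

Consider a $\gamma$-universal packing with $M$ bins.
It has no load above $3k$, so each item of size $2k+\eta$ is alone.
The other items have total size $3k^2B$.
At the threshold $3k-1$ we thus get $3k^2B-(M-B)(3k-1)\le\gamma(1+\eta)B$, that is,
\[
\frac Mm\ge1+\frac{k-\gamma(1+\eta)}{(k+1)(3k-1)} .
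\]
Since $k-\gamma\ge k/2$, the last fraction exceeds $\frac1{6k+4}>\frac1{12\gamma+10}$ for small $\eta$.
For $\gamma=1$ we have $k=2$ and $5M\ge16B-\eta B$.
Choosing $\eta<1/B$ gives $5M\ge16B$.
\end{proof}

In particular, four bins can be necessary for $m=3$.
Since $\lfloor\frac{5m+1}4\rfloor\le\frac43m$ for all $m$, the best absolute factor for the existence of universal packings is $\frac43$.

\section{Non-uniform bin capacities}

A {\em fleet} consists of $m_j\ge1$ bins of capacity $c_j$ for each type $j$.
A bin of type $j$ with load $x$ consumes energy $\beta(x-Gc_j)^+$.
A packing into bins of these types is {\em universal} if, for all $\beta,G\ge0$, its energy is at most that of every assignment of the items to the fleet.
The case $G=1$ shows that such a packing respects the capacities whenever the items fit into the fleet.

\subsection{The algorithm}

We first distribute the items among the types, in non-increasing order of size.
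If $\mc I_j$ is the set given to type $j$ so far, then the {\em level} of this type is
\[
h_j=\max\Big\{h\ge0:\ \sum_{i\in\mc I_j}\min\{s_i,h\}\ge m_jh\Big\}.
\]
By concavity, the defining inequality holds for all $h\in[0,h_j]$.
Item $i$ goes to a type that minimizes $\max\{s_i,h_j\}/c_j$, and we denote this minimum by $\pi_i$.
At the end, for each type $j$, the last item of $\mc I_j$ is packed alone and the others are packed by LPT into $2m_j$ bins.
This takes polynomial time and uses neither $\beta$ nor $G$.

\subsection{The analysis}

For $G=0$ all packings have the same energy.
For $G>0$, replacing every $c_j$ by $Gc_j$ does not affect the choices of the algorithm.
So we assume $G=\beta=1$.
Define
\[
Z=\bigcup_{i:\,\pi_i>1}(s_i/\pi_i,\,s_i],\qquad
\rho(x)=\exp\Big(-\int_{Z\cap(0,x]}\frac{dz}z\Big),\qquad
w(x)=x\rho(x).
\]
The function $\rho$ is non-increasing and at most $1$.
The function $w$ is non-decreasing, and it is constant on $[s_i/\pi_i,s_i]$ whenever $\pi_i>1$.
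In particular, $w(s_i)\le s_i/\pi_i$ for every $i$.

\begin{lemma}
\label{lem:dual}
Every assignment to the fleet has energy at least $\sum_jR_j$, where
\[
R_j=\sum_{i\in\mc I_j}(s_i-w(s_i))-m_j(c_j-w(c_j)).
\]
\end{lemma}
\begin{proof}
A bin $C$ of capacity $c$ satisfies $\min\{S(C),c\}\le\sum_{i\in C}w(s_i)+c-w(c)$.
This is clear if some item of $C$ has size at least $c$.
Otherwise the right side is at least $\rho(c)S(C)+(1-\rho(c))c$.
The energy of the bin is $S(C)-\min\{S(C),c\}$, so summing over the fleet proves the lemma.
\end{proof}

\begin{lemma}
\label{lem:type}
The bins of type $j$ built by the algorithm have total energy at most $R_j$.
\end{lemma}
\begin{proof}
Write $c=c_j$, $m=m_j$ and $\hat s_i=\min\{s_i,c\}$.
The {\em truncated load} of a bin is the sum of its values $\hat s_i$.
The energy in question is $\sum_{i\in\mc I_j}(s_i-\hat s_i)+X$, where $X$ is the total excess of the truncated loads over $c$.
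For $i\in\mc I_j$ we have $s_i/\pi_i\le c$, and hence $w(s_i)=w(\hat s_i)$.
So we must show $X\le R$, where
\[
R=\sum_{i\in\mc I_j}(1-\rho(\hat s_i))\hat s_i-(1-\rho(c))mc .
\]

\noindent{\em A lower bound on $R$.}
Suppose that $\rho(c)<1$.
Let $i$ be the first item of $\mc I$ with $\pi_i>1$ and $s_i/\pi_i<c$.
When it was assigned, we had $\max\{s_i,h_j\}\ge\pi_ic>s_i$, and so $h_j>c$.
The items then in $\mc I_j$ thus have total truncated size at least $mc$, and each has size at least $s_i$.
By the choice of $i$, the set $Z\cap(0,c)$ lies in $(0,s_i]$.
So $\rho$ equals $\rho(c)$ at the truncated sizes of these items, and $mc$ units of their truncated size cancel the last term of $R$.

If instead $\rho(c)=1$, then $R=0$.
So $R\ge0$ in both cases, and we may assume $X>0$.
Let $l$ be the last item of $\mc I_j$, let $\theta=\rho(\hat s_l)$, and let $V$ be the total truncated size of the other items of $\mc I_j$.
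Each unit of truncated size that was not cancelled contributes at least $1-\theta$ to $R$.
Therefore
\begin{equation}
\label{eq:R}
R\ge(1-\theta)(V-mc).
\end{equation}
This also holds when $\rho(c)=1$, since then $\theta=1$.

\smallskip\noindent{\em An upper bound on $X$.}
We claim that $V>mc$ and
\begin{equation}
\label{eq:X}
X\le(V-mc)^2/V .
\end{equation}
Let $H>c$ be the largest truncated load of the $2m$ LPT bins.
This bin has at least two items, and its truncated load was at least $H/2$ before its last item.
So all $2m$ truncated loads are at least $\min\{H/2,c\}$, and $V>mc$.
If $H\ge2c$, then $X=V-2mc$, which implies~(\ref{eq:X}).
Otherwise each truncated load $z$ lies in $[H/2,H]$, and convexity gives $(z-c)^+\le(H-c)(2z-H)/H$.
Summing and using $V\le2mH$, we get
\[
X\le\frac{2(H-c)(V-mH)}H\le\frac{4(mH-mc)(V-mH)}V\le\frac{(V-mc)^2}V .
\]

\noindent{\em An upper bound on $\theta$.}
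Let $\kappa=s_l/\hat s_l$.
Each earlier item $i\in\mc I_j$ has $s_i\ge\kappa\hat s_i$ and $\kappa V/m\ge\kappa\hat s_i$.
So the values $\min\{s_i,\kappa V/m\}$ of these items sum to at least $\kappa V$.
This means that $h_j\ge\kappa V/m$ just before $l$ was assigned, and thus $\pi_l\ge\kappa V/(mc)$.
It follows that
\[
\theta=\frac{w(s_l)}{\hat s_l}\le\frac\kappa{\pi_l}\le\frac{mc}V .
\]
Now~(\ref{eq:R}) and~(\ref{eq:X}) give $R\ge(V-mc)^2/V\ge X$.
\end{proof}

Lemmas~\ref{lem:dual} and~\ref{lem:type} together prove the following.

\begin{theorem}
\label{thm:nonuni}
For every fleet and every set of items, a universal packing with at most $2m_j+1$ bins of each type $j$ can be computed in polynomial time.
\end{theorem}

The factor $2$ is optimal, even for two types and identical items.

\begin{theorem}
\label{thm:nonunilb}
For every $m_1\ge1$, there are a fleet with two types, including $m_1$ bins of type $1$, and identical items that fit into it, such that every universal packing uses at least $2m_1$ bins of type $1$.
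\end{theorem}
\begin{proof}
Let $k=2m_1$, $c_1=1$, $c_2=\frac1{k+1}$ and $m_2=(k-1)m_1$.
There are $km_1$ items of size $\frac1{2k}$.
For $G=\frac12$, putting $k$ items into each bin of type $1$ consumes no energy, while any item in a bin of type $2$ does.
So a universal packing uses only type $1$.
For $G=\frac1{2k}$, putting one item into each bin of the fleet respects the capacities and fills all the green space.
This space has total size $G\cdot\frac{2k}{k+1}m_1>G(2m_1-1)$.
A universal packing must use at least as much green space, so it needs $2m_1$ bins of type $1$.
\end{proof}

\section{Conclusions}

For identical bins, asymptotically $18.4\%$ more bins remove the need to know the green threshold, or even the convex energy function.
A constant fraction of extra bins is unavoidable, and it decays as $\Theta(1/\gamma)$ if a factor $\gamma$ in energy is allowed.
For non-uniform capacities with proportional green space, the asymptotic factor per type is exactly $2$.

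Two gaps remain.
We have not determined the asymptotic factor for identical bins and $\gamma=1$; it lies between $\frac{16}{15}$ and $1+\frac1{2e}$.
We also do not know whether the one additional bin per type in Theorem~\ref{thm:nonuni} is needed.

\end{document}
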